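# THE PENALIZED GENERALIZED FISCHER-BURMEISTER FUNCTION FOR BOUNDED AND UNBOUNDED OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kum and Lim used trace inequalities to show that the generalized Fischer-Burmeister function and its penalized version are complementarity functions on the second-order cone. We study how far this extends to self-adjoint operators, with sums read as quadratic forms. For every $p>1$ it remains true when one of the two operators is bounded, and hence in every JB-algebra. On the other hand, every unbounded positive operator is the sum of a positive, non-complementary pair at which the function vanishes. For $p>2$ there are such pairs whose difference has arbitrarily small trace norm, while for $p\le2$ the difference is never bounded. The complementarity property for affiliated operators characterizes finite von Neumann algebras; for the penalized function we prove this when $p\le 2$.

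## 1. INTRODUCTION

Let $V$ be a Euclidean Jordan algebra with product $\circ$ and Löwner order $\preceq$. Given $F:V\to V$, the complementarity problem asks for $a$ and $b=F(a)$ with

$$a\succeq0,\qquad b\succeq0,\qquad a\circ b=0. \tag{1.1}$$

A map $V\times V\to V$ whose zeros are exactly the pairs (1.1) is a *complementarity function* (C-function). For $p>1$ and $\tau\in\{0,1\}$ put

$$\psi_{p,\tau}(a,b)=a+b-(|a|^p+|b|^p)^{1/p}+\tau\,a_+\circ b_+ . \tag{1.2}$$

Thus $\psi_{2,0}$ is the Fischer-Burmeister (FB) function, $\psi_{p,0}$ is the generalized FB function [11], and $\psi_{p,1}$ carries the penalty of Chen, Chen and Kanzow [3].

On symmetric cones, the C-function property of $\psi_{2,0}$ is due to Gowda, Sznajder and Tao [6], and that of $\psi_{2,1}$ to Kum and Lim [9]. For all $p>1$, Kum and Lim [10, Theorems 3.4 and 3.5] proved it on the second-order cone by comparing traces, and asked for extensions. Zhang and Gao [16] treated symmetric cones, and the FB function on the Lorentz cone of a Hilbert space was studied in [4]. All these algebras have finite rank, and therefore a trace.

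We ask what survives without a trace. With zeros of $\psi_{p,\tau}$ understood as in Definition 2.2, we prove the following.

**(a)** A zero $(A,B)$ is complementary whenever $A$ or $B$ is bounded. Hence $\psi_{p,\tau}$ is a C-function on every JB-algebra (Theorem 3.3, Corollary 3.4).

**(b)** No spectral condition on $A+B$ weaker than boundedness suffices. *Every* unbounded positive self-adjoint operator is the form sum of a positive, non-complementary zero (Corollary 3.9). If $p>2$ and $X\succeq1$ is unbounded on a separable space, there is even a self-adjoint $K$ of arbitrarily small trace norm such that

$$\big((X+K)^p\dotplus(X-K)^p\big)^{1/p}=2X+\tau(X^2-K^2), \tag{1.3}$$

domains included (Theorem 3.8). At $K=0$ the left side is $2^{1/p}X$. The restriction $p>2$ is sharp (Proposition 3.5).

**(c)** Let $\tau=0$ or $p\le2$. A von Neumann algebra is finite if and only if all zeros affiliated with it are complementary (Theorem 3.6, Corollary 3.9).

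The closest earlier result to (b) comes from quantum groups. If $u,v$ are suitable exponentials of position and momentum, then $(u+v)^p=u^p+v^p$; see Bytsko and Teschner [2, Lemma 3] and Volkov [15]. So the existence of *some* non-complementary unbounded solution for $\tau=0$ is known. That identity uses the quantum dilogarithm, and its sum $u+v$ is unitarily equivalent to multiplication by $e^x$. Our construction prescribes the sum, allows the penalty, and makes the summands nearly equal.

Two techniques are borrowed. Passing from strict inequalities to equality by Baire's theorem is familiar from differential inclusions [5]. The subdivision of the spectrum in Theorem 3.3 is in the spirit of Putnam's theorem on ranges of normal operators [12].

## 2. SELF-ADJOINT OPERATORS AND OPERATOR ALGEBRAS

We collect standard facts from [1, 13, 14]. Let $A$ be self-adjoint on a complex Hilbert space $H$, with domain $D(A)$ and spectral measure $E_A$. Put $Q(A)=D(|A|^{1/2})$ and
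$$A[\xi]=\int t\,d\langle E_A(t)\xi,\xi\rangle .$$
For positive $A$ this is $+\infty$ off $Q(A)$. For positive $A,B$, the relation $A\preceq B$ means that $A[\xi]\le B[\xi]$ for all $\xi$. If $Q(A)\cap Q(B)$ is dense, the *form sum* $A\dotplus B$ is the positive operator with form $A[\cdot]+B[\cdot]$. It extends $A+B$.

We write $T\succ0$ when $\langle T\xi,\xi\rangle\ge c\|\xi\|^2$ on the domain of $T$ for some $c>0$. The symbol $uv^*$ denotes the operator $\xi\mapsto\langle\xi,v\rangle u$, and $\|\cdot\|_1$ is the trace norm. Throughout,

$$W=(|A|^p\dotplus|B|^p)^{1/p},\qquad W_{(k)}=\big(\min(|A|,k)^p+\min(|B|,k)^p\big)^{1/p}. \tag{2.4}$$

**Lemma 2.1.**

(i) *Let $g:[0,\infty)\to[0,\infty)$ be continuous and operator monotone. Then $g$ is operator concave, and $0\preceq A\preceq B$ implies $g(A)\preceq g(B)$, also for unbounded operators. This applies to $g(t)=t^r$, $0<r\le1$ (Löwner-Heinz).*

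(ii) *(Monotone convergence of forms [14].) If $A,B\succ0$ and $W$ exists, then $W_{(k)}^{-p}[\xi]\downarrow W^{-p}[\xi]$ and $W_{(k)}[\xi]\uparrow W[\xi]$ for every $\xi$.*

By (i), $|A|,|B|\preceq W$. Two applications of (i) give, for positive $T$,

$$p\le2,\quad A^2,B^2\preceq T^2\quad\Longrightarrow\quad W\preceq2^{1/p}T. \tag{2.5}$$

**Definition 2.2.** For self-adjoint $A,B$ consider the form
$$q(\xi)=A[\xi]+B[\xi]+\tau\operatorname{Re}\langle A_+\xi,B_+\xi\rangle,$$
with domain $Q(A)\cap Q(B)$ if $\tau=0$ and $D(A)\cap D(B)$ if $\tau=1$. The pair $(A,B)$ is a *zero* of $\psi_{p,\tau}$ if $W$ exists and its form is the closure of $q$. The pair is *complementary* if $A,B$ are positive and have orthogonal ranges.

For bounded operators these notions reduce to $\psi_{p,\tau}(A,B)=0$ and to (1.1). A complementary pair has the shape $(A_1\oplus0,\,0\oplus B_2)$, so it is a zero. Direct sums of zeros are zeros, and so are restrictions to common reducing subspaces.

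A *JB-algebra* is a real Jordan Banach algebra in which $\|a^2\|=\|a\|^2$ and $\|a^2\|\le\|a^2+b^2\|$. Examples are Euclidean Jordan algebras with the spectral norm and self-adjoint parts of C\*-algebras.

**Theorem 2.3** (Shirshov-Cohn [7, Theorem 7.2.5]). *A JB-algebra generated by two elements, and possibly a unit, is isometrically isomorphic to a norm closed Jordan algebra of bounded self-adjoint operators.*

A von Neumann algebra $\mathcal M$ is *finite* if all its isometries are unitary, or equivalently if it has a separating family of normal tracial states. An operator is *affiliated* with $\mathcal M$ if it commutes with the unitaries of the commutant.

**Theorem 2.4** (Murray-von Neumann; see [8]). *If $\mathcal M$ is finite, its closed densely defined affiliated operators form a $*$-algebra $\mathcal U$ under the closures of sums and products. A polynomial in such operators is densely defined on its natural domain, and its closure is its value in $\mathcal U$.*

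## 3. MAIN RESULTS

Two lemmas come first. Fix $\alpha_0>0$. For $t\ge0$ and complex $\alpha$ with $|\alpha-\alpha_0|<\alpha_0/2$, let
$$f_\alpha(t)=\frac{t^p-\alpha^p}{t-\alpha}=p\int_0^1\big(st+(1-s)\alpha\big)^{p-1}ds,\qquad f=f_{\alpha_0},\qquad g(s)=f(s^{1/p}).$$

**Lemma 3.1.**

(i) *The map $\alpha\mapsto f_\alpha/f$ is holomorphic for the supremum norm on $[0,\infty)$.*

(ii) *The function $g$ is operator monotone, and so is $g^2$ if $p\le2$.*

(iii) *There is $\rho<2$ such that $f(A)[\xi]+B^{p-1}[\xi]\le\rho\,f(W)[\xi]$ for all $\xi$, whenever $A,B\succeq0$ and $W$ exists.*

*Proof.* (i) The integral gives $|f_\alpha|\le(3/2)^{p-1}f$. Now use Cauchy's estimates.

(ii) This is a standard application of Löwner's theorem. With $\sigma=\alpha_0^p$,
$$\frac1{g(s)}=\frac{\sin(\pi/p)}{\pi}\int_0^\infty\frac{t^{1/p}\,dt}{(t+s)(t+\sigma)} .$$
So $g$ preserves the upper and lower half-planes and is operator monotone. The identity $g(s)=(s/\sigma)^{1-1/p}g(\sigma^2/s)$ then gives $0<\arg g(s)<\pi(1-1/p)$ for $\operatorname{Im}s>0$. Hence $g^2$ preserves the upper half-plane when $p\le2$.

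(iii) The function $f$ is increasing and $f(t)>t^{p-1}$. By monotonicity, the left side in (iii) is at most $(f(W)+W^{p-1})[\xi]$. It is also at most
$$f(A)[\xi]+f(B)[\xi]\le 2f(2^{-1/p}W)[\xi].$$
The last inequality follows by applying the concavity and monotonicity of $g$ to the truncations in (2.4) and letting $k\to\infty$. The average of the two bounds is $h(W)[\xi]$, where
$$h(t)=\tfrac12\big(f(t)+t^{p-1}\big)+f(2^{-1/p}t).$$
The continuous function $h/f$ is less than $2$ on $[0,\infty)$ and tends to $1+2^{1/p-1}<2$ at infinity. Take $\rho=\sup h/f$. ∎

**Lemma 3.2.** *On $H\oplus\mathbb C$ consider bounded self-adjoint operators*
$$T_\lambda=\begin{pmatrix}c_\lambda&y\\y^*&\mu\end{pmatrix},\qquad N=1\oplus\lambda^{-p/2},$$
*where $y$ and $\mu$ depend on $\lambda$. As $\lambda\to\infty$, suppose that $c_\lambda\to c\succ0$ in norm, $\mu\to\infty$, $\|y\|^2/\mu\to0$ and $\lambda^{p/2}y/\mu\to v$. Then $T_\lambda\succ0$ for large $\lambda$ and, in norm,*
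$$NT_\lambda^pN=(c^p\oplus0)+(\mu/\lambda)^p\,h_\lambda h_\lambda^*+o(1),\qquad h_\lambda\to(v,1).$$

*Proof.* For large $\lambda$, the intermediate value theorem gives $\nu\in[\mu,\mu+1]$ with $\nu=\mu+\langle(\nu-c_\lambda)^{-1}y,y\rangle$. Put
$$\theta=(\nu-c_\lambda)^{-1}y=(1+O(1/\mu))\,y/\mu .$$
Then $(\theta,1)$ is an eigenvector of $T_\lambda$ for $\nu$. Moreover $\lambda^{p/2}\theta\to v$, $\|y\|\|\theta\|\to0$ and $\mu\|\theta\|^2\to0$.

The operator $J=\binom{1}{-\theta^*}(1+\theta\theta^*)^{-1/2}$ is an isometry onto the orthogonal complement of this eigenvector, and
$$J^*T_\lambda J=(1+\theta\theta^*)^{-1/2}(c_\lambda-y\theta^*-\theta y^*+\mu\theta\theta^*)(1+\theta\theta^*)^{-1/2}\to c .$$
Thus $T_\lambda\succ0$ for large $\lambda$, and
$$T_\lambda^p=J(J^*T_\lambda J)^pJ^*+\frac{\nu^p}{1+\|\theta\|^2}\binom{\theta}{1}\binom{\theta}{1}^{*}.$$
Since $NJ\to\binom10$, the claim holds with $h_\lambda=(\nu/\mu)^{p/2}(1+\|\theta\|^2)^{-1/2}(\lambda^{p/2}\theta,1)$. ∎

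We now remove the trace from [10, Theorems 3.4 and 3.5].

**Theorem 3.3.** *Let $p>1$, $\tau\in\{0,1\}$, and let $A,B$ be self-adjoint, at least one of them bounded. Then $(A,B)$ is a zero of $\psi_{p,\tau}$ if and only if it is complementary.*

*Proof.* Let $(A,B)$ be a zero with $B$ bounded. For $\xi\in E_A([-k,0))H$ we have $A_+\xi=0$, so $A[\xi]=W[\xi]-B[\xi]\ge0$. Hence $A\succeq0$.

From $W\succeq A$ we next obtain
$$B_-[\xi]\le\operatorname{Re}\langle(1+\tau A)\xi,B_+\xi\rangle\qquad(\xi\in D(A)).$$
Along $\xi_t=e^{-t(1+\tau A)}\xi$ this says that $\frac{d}{dt}B_+[\xi_t]\le-2B_-[\xi_t]$. Therefore $2\int_0^\infty B_-[\xi_t]\,dt\le B_+[\xi]$, first on $D(A)$ and then on $H$ by continuity. So $B_-$ vanishes on $\ker B_+$, which means that $B\succeq0$.

Put $\kappa=p^{-1/(p-1)}<1$. We claim that

$$B\,E_A\big((\kappa\|B\|,\infty)\big)=0. \tag{3.6}$$

Fix $\Delta=[\alpha,\alpha']$ with $\alpha>\kappa\|B\|$. Constants $C$ below depend only on $\Delta$, $p$ and $\|B\|$. Let $I\subset \Delta$ be an interval of length $\delta$, let $\xi\in E_A(I)H$ be a unit vector, and set $m=A[\xi]$ and $\beta=B[\xi]$. Since $\|(A-m)\xi\|\le\delta$,
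$$\operatorname{Re}\langle A\xi,B\xi\rangle\ge\alpha\beta-\delta\sqrt{\|B\|\beta}\ge-C\delta^2 .$$
Thus $W[\xi]\ge m+\beta-C\delta^2$. The tangent inequality for $t^p$ at $m$ and Taylor's formula give, respectively,
$$W^p[\xi]\ge m^p+p\alpha^{p-1}\beta-C\delta^2,$$
$$W^p[\xi]=A^p[\xi]+B^p[\xi]\le m^p+C\delta^2+\|B\|^{p-1}\beta .$$
As $p\alpha^{p-1}>\|B\|^{p-1}$, we get $\beta\le C\delta^2$. Hence
$$\|B^{1/2}E_A(I)B^{1/2}\|=\|E_A(I)BE_A(I)\|\le C\delta^2 .$$
Dividing $\Delta$ into $n$ equal intervals yields $\|B^{1/2}E_A(\Delta)B^{1/2}\|\le C/n$. This proves (3.6).

Let $H_1$ be the largest closed subspace of $\ker B$ that reduces $A$, and $H_2$ the largest closed subspace of $\ker A$ that reduces $B$. Then $H_3=(H_1+H_2)^\perp$ reduces both operators, and the restriction $(A_3,B_3)$ is a zero. By (3.6) and the maximality of $H_1$, we have $\|A_3\|\le\kappa\|B_3\|$. In particular $A_3$ is bounded, and by symmetry $\|B_3\|\le\kappa\|A_3\|$. So $A_3=B_3=0$, and the range of $B$ lies in $H_2\subset\ker A$. The converse was noted after Definition 2.2. ∎

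**Corollary 3.4.** *For $p>1$ and $\tau\in\{0,1\}$, $\psi_{p,\tau}$ is a C-function on every JB-algebra. Moreover, given $r,\varepsilon>0$, there is $\delta>0$, independent of the algebra and its rank, such that*
$$\|a\|,\|b\|\le r,\quad\|\psi_{p,\tau}(a,b)\|\le\delta\quad\Longrightarrow\quad\|a_-\|,\ \|b_-\|,\ \|a\circ b\|\le\varepsilon .$$

*Proof.* Theorem 2.3 reduces both assertions to bounded operators, so the first follows from Theorem 3.3. A sequence of counterexamples to the second, acting on spaces $H_n$ and with $\delta\to0$, would define a non-complementary zero in the C\*-algebra $\prod_n\mathcal B(H_n)/\bigoplus_n\mathcal B(H_n)$. ∎

**Proposition 3.5.** *Let $1<p\le2$, and let $A=X+Z$ and $B=X-Z$ be positive, with $X,Z$ self-adjoint and $Z$ bounded. If $(A,B)$ is a zero of $\psi_{p,\tau}$, then it is bounded and complementary.*

*Proof.* Note that $X\succeq0$. Choose $1<r<2^{1-1/p}$. For large $c$ we have $A^2,B^2\preceq(rX+c)^2$. By (2.5), every unit vector $\xi\in D(X)$ satisfies
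$$2X[\xi]-\|Z\|^2\le q(\xi)=W[\xi]\le2^{1/p}(rX[\xi]+c).$$
Hence $X$ is bounded, and Theorem 3.3 applies. ∎

Over a finite algebra both operators may be unbounded, and no integrability is needed.

**Theorem 3.6.** *Let $p>1$, and suppose that $\tau=0$ or $p\le2$. Every zero of $\psi_{p,\tau}$ affiliated with a finite von Neumann algebra $\mathcal M$ is complementary.*

*Proof.* By Theorem 2.4, $|A|^p+|B|^p$ is essentially self-adjoint, and $A+B+\tau A_+\circ B_+-W$ is densely defined with zero quadratic form. So in $\mathcal U$, where we compute from now on,
$$W^p=|A|^p+|B|^p,\qquad W=A+B+\tau A_+\circ B_+ .$$
Compression by $E=E_A((-\infty,0))$ gives $-A_-=E(W-B)E\succeq0$. Hence $A\succeq0$, and likewise $B\succeq0$.

Let $Z=A-B$, a self-adjoint element of $\mathcal U$. Fix $\alpha_0>0$ and write $F_\alpha=f_\alpha(A)$, $G_\alpha=f_\alpha(W)$ and $G=f(W)\succ0$. Into the identity $G_\alpha(W-\alpha)=F_\alpha(A-\alpha)+B^p$ substitute
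$$A-\alpha=(Z-\alpha)+B,$$
$$W-\alpha=\big(1+\tfrac\tau2B\big)(Z-\alpha)+\big(2+\tfrac\tau2(A+B+\alpha)\big)B .$$
The result is

$$\Big[G_\alpha\big(2+\tfrac\tau2(A+B+\alpha)\big)-F_\alpha-B^{p-1}\Big]B=\Big[F_\alpha-G_\alpha\big(1+\tfrac\tau2B\big)\Big](Z-\alpha). \tag{3.7}$$

We claim that there are $Y\in\mathcal U$ and a holomorphic $\mathcal M$-valued function $\Gamma$ near $\alpha_0$ with

$$B=\Gamma(\alpha)\,Y\,(Z-\alpha). \tag{3.8}$$

Suppose first that $\tau=0$. By Lemma 3.1 (i) and (iii), the functions
$$T(\alpha)=G^{-1/2}(2G_\alpha-F_\alpha-B^{p-1})G^{-1/2},\qquad U(\alpha)=G^{-1/2}(F_\alpha-G_\alpha)G^{-1/2}$$
are holomorphic with values in $\mathcal M$, and $T(\alpha_0)\succeq2-\rho>0$. Take $\Gamma=G^{-1/2}T^{-1}U$ and $Y=G^{1/2}$.

Suppose next that $\tau=1$ and $p\le2$. Lemma 3.1 (ii) gives $f(A)^2\preceq G^2$ and $B^{2p-2}\preceq f(B)^2\preceq G^2$. Together with part (i), this shows that
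$$U_1=G_\alpha^{-1}F_\alpha,\qquad U_2=G_\alpha^{-1}B^{p-1},\qquad L=\big(2+\tfrac12(A+B+\alpha)\big)^{-1}$$
are holomorphic near $\alpha_0$ with values in $\mathcal M$. At $\alpha_0$ we have $\|U_1\|,\|U_2\|\le1$ and $\|L\|<\frac12$. Multiplying (3.7) on the left by $LG_\alpha^{-1}$ gives (3.8) with $Y=1+B$ and
$$\Gamma=[1-L(U_1+U_2)]^{-1}L\,\big(U_1-1-\tfrac12B\big)(1+B)^{-1}.$$

For nonreal $\alpha$ near $\alpha_0$, $\xi\in D(Y)$ and $\eta\in D(B)$, it follows from (3.8) that
$$\int\frac{d\langle E_Z(t)\xi,B\eta\rangle}{t-\alpha}=\langle \Gamma(\alpha)Y\xi,\eta\rangle .$$
The right side is holomorphic across the real axis. By Stieltjes inversion, the measure vanishes on an interval about $\alpha_0$ that does not depend on $\xi,\eta$. Since $D(Y)$ is dense and $\alpha_0>0$ is arbitrary, $E_Z((0,\infty))B=0$. By symmetry $E_Z((-\infty,0))A=0$.

These two projections therefore reduce $A$ and $B$, and so does $\ker Z$. On $\ker Z$ we have $A=B$ and $2A+\tau A^2=2^{1/p}A$, so both operators vanish there. Thus $A=Z_+$ and $B=Z_-$. ∎

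We turn to the construction. Fix an unbounded self-adjoint $X\succeq1$ on a separable space $H$, and $0<\varepsilon\le\frac12$. Put
$$\gamma=0\quad(p>2),\qquad\gamma=\tfrac12\quad(1<p\le2).$$
For self-adjoint $K$ with $\|K\|_1\le\varepsilon$, define $A=A_K$ and $B=B_K$ by the closed forms

$$A[\xi]=X[\xi]+K[X^\gamma\xi],\qquad B[\xi]=X[\xi]-K[X^\gamma\xi]\qquad(\xi\in Q(X)). \tag{3.9}$$

Then $(1-\varepsilon)X\preceq A,B\preceq(1+\varepsilon)X$ and $A\dotplus B=2X$. The inverses of $A$ and $B$ are
$$X^{-1/2}\big(1\pm X^{\gamma-1/2}KX^{\gamma-1/2}\big)^{-1}X^{-1/2},$$
which are norm continuous in $K$. Hence so are $W_{(k)}$ and $W_{(k)}^{-p}$.

Let $H_t=E_X([1,t])H$ and $\mathcal D=\bigcup_tH_t$. Suppose that $K$ has finite rank and range in $\mathcal D$. Then $A=X+Z$ and $B=X-Z$, where $Z=X^\gamma KX^\gamma$ has finite rank. Put
$$P=2X+\tau(X^2-Z^2).$$
For large $t$ the space $H_t$ reduces $A,B,W,P$. On $H_t^\perp$ these operators equal $X$, $X$, $2^{1/p}X$ and $2X+\tau X^2$. Postponing $(p,\tau)=(2,1)$, we define a residual $R$ on $\mathcal D$ as follows.

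*Case I* ($\tau=0$ or $p>2$): $R=P^p-W^p$. Here $P\succeq1$.

*Case II* ($\tau=1$ and $p<2$): $R=P-W$.

**Definition.** A self-adjoint $K$ is *admissible* if it has finite rank, its range lies in $\mathcal D$, $\|K\|_1<\varepsilon$, and $R\succ0$.

Since $2^{1/p}<2$, the operator $K=0$ is admissible. The next proposition removes a rank-one part of the residual by an arbitrarily small change of $K$.

**Proposition 3.7.** *Let $K$ be admissible, and let $u,\xi\in\mathcal D$ with $R-uu^*\succ0$. There is a sequence of admissible $K'\to K$ in trace norm whose associated operators satisfy*
$$(W')^{-p}[\xi]\to(W^p+uu^*)^{-1}[\xi]\quad\text{in Case I},$$
$$\langle R'\xi,\xi\rangle\to\langle(R-uu^*)\xi,\xi\rangle\quad\text{in Case II}.$$

*Proof.* Choose $t$ such that $H_t$ contains $u$, $\xi$ and the range of $K$. We first restrict all operators to $H_t$ and work on $H_t\oplus\mathbb C$. Let $y=2^{-1/2}\lambda^{1-p/2}u$ in Case I and $y=u$ in Case II, and set
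$$A_\lambda=\begin{pmatrix}A&y\\y^*&\lambda\end{pmatrix},\qquad B_\lambda=\begin{pmatrix}B&-y\\-y^*&\lambda\end{pmatrix}.$$
With $\mu=2\lambda+\tau(\lambda^2-\|y\|^2)$,
$$P_\lambda:=A_\lambda+B_\lambda+\tau A_\lambda\circ B_\lambda=\begin{pmatrix}P-\tau yy^*&-\tau Zy\\-\tau(Zy)^*&\mu\end{pmatrix}.$$
Lemma 3.2 applies to $A_\lambda$ and $B_\lambda$, with $v=\pm2^{-1/2}u$ in Case I and $v=0$ in Case II. The off-diagonal limits cancel in $W_\lambda^p=A_\lambda^p+B_\lambda^p$, so

$$NW_\lambda^pN\to\begin{cases}(W^p+uu^*)\oplus2&\text{in Case I},\\ W^p\oplus2&\text{in Case II}.\end{cases} \tag{3.10}$$

In Case I the lemma also applies to $P_\lambda$, with $v=0$. This is clear for $\tau=0$. For $\tau=1$ we have $p>2$, so $y\to0$ and $\lambda^{p/2}y/\mu=O(1/\lambda)$. As $\mu\ge2\lambda$ for large $\lambda$,
$$N(P_\lambda^p-W_\lambda^p)N\succeq(R-uu^*)\oplus(2^p-2)+o(1)\succ0 .$$
Moreover $W_\lambda^{-p}=N(NW_\lambda^pN)^{-1}N\to(W^p+uu^*)^{-1}\oplus0$.

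In Case II, (3.10) and the Löwner-Heinz inequality place $W_\lambda$ between the scalar multiples $(1\pm o(1))(W\oplus2^{1/p}\lambda)$. So the compression of $P_\lambda-W_\lambda$ to $H_t$ tends to $R-uu^*$. A Schur complement also shows that, for large $\lambda$,
$$P_\lambda-W_\lambda\succeq\begin{pmatrix}R-uu^*+o(1)&-Zu\\-(Zu)^*&(1+o(1))\lambda^2\end{pmatrix}\succ0 .$$

It remains to realize this model in $H$. Let $\lambda>t+1$ run through a sequence in the spectrum of $X$ tending to infinity. For $0<\delta<1$ choose a unit vector $e$ in $L=E_X([\lambda-\delta,\lambda+\delta])H$, and put
$$Z'=Z+ye^*+ey^*,\qquad K'=X^{-\gamma}Z'X^{-\gamma}.$$
Then $\|K'-K\|_1\le2\|y\|(\lambda-1)^{-\gamma}\to0$ in all cases.

The new pair equals $(X,X)$ on $(H_t\oplus L)^\perp$, where its residual is $\succ0$. On $(H_t\oplus\mathbb Ce)\oplus(L\ominus\mathbb Ce)$ it lies within $\delta$ of $(A_\lambda\oplus\lambda,\,B_\lambda\oplus\lambda)$ in norm. The continuous functional calculus is uniformly norm continuous on bounded sets. Thus a sufficiently small $\delta=\delta(\lambda)$ preserves the strict inequalities and the limits above. ∎

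We can now prove the main result.

**Theorem 3.8.** *Let $p>1$, $\tau\in\{0,1\}$ and $0<\varepsilon\le\frac12$. Let $X\succeq1$ be an unbounded self-adjoint operator on a separable Hilbert space. There is a self-adjoint $K$ with $\|K\|_1\le\varepsilon$ such that the pair (3.9) is a zero of $\psi_{p,\tau}$. This pair satisfies*
$$A\dotplus B=2X,\qquad(1-\varepsilon)X\preceq A,B\preceq(1+\varepsilon)X,$$
*so it is not complementary. If $p>2$, then $A=X+K$, $B=X-K$, and (1.3) holds.*

*Proof.* Let $\mathcal K$ be the trace norm closure of the admissible set. It is a nonempty complete metric space. Fix a countable set $\mathcal D_0\subset\mathcal D\setminus\{0\}$ that is dense in $D(X)$ for the graph norm.

In Cases I and II we shall define upper semicontinuous functions $d_\xi\ge0$ on $\mathcal K$ such that the open sets $\{d_\xi<1/j\}$ are dense for all $\xi\in\mathcal D_0$ and $j\ge1$. Baire's theorem then gives $K\in\mathcal K$ with

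$$d_\xi(K)=0\qquad(\xi\in\mathcal D_0). \tag{3.11}$$

For admissible $K$ and $0\ne\eta\in\mathcal D$, put $u_\eta=R\eta/\langle R\eta,\eta\rangle^{1/2}$. Then $u_\eta u_\eta^*\eta=R\eta$, and $u_\eta u_\eta^*\preceq R$ by the Cauchy-Schwarz inequality. So Proposition 3.7 applies to $u=su_\eta$ for $0<s<1$.

*Case I.* For every $K\in\mathcal K$, the operator $P=2X+\tau(X^2-K^2)\succeq1$ is self-adjoint, its form is $q$, and $P^{-p}$ is norm continuous in $K$. The inequality $W_{(k)}^{-p}\succeq P^{-p}$ holds for admissible $K$, and hence on $\mathcal K$. Therefore $W_{(k)}^p\preceq P^p$ for all $k$, and $W$ exists. By Lemma 2.1 (ii),
$$d_\xi(K):=W^{-p}[\xi]-P^{-p}[\xi]=\inf_kW_{(k)}^{-p}[\xi]-P^{-p}[\xi]$$
is nonnegative and upper semicontinuous.

For admissible $K$ and $\xi\in\mathcal D_0$, take $\eta=P^{-p}\xi$. Then $(W^p+u_\eta u_\eta^*)\eta=\xi$, so
$$(W^p+s^2u_\eta u_\eta^*)^{-1}[\xi]\to P^{-p}[\xi]\qquad(s\uparrow1).$$
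By Proposition 3.7 there are admissible $K'$ arbitrarily close to $K$ with $d_\xi(K')$ arbitrarily small. This proves the required density. Now (3.11) says that $W^{-p}=P^{-p}$, that is, $W=P$.

*Case II.* For $\xi\in D(X)$ put
$$d_\xi(K)=2X[\xi]+\|X\xi\|^2-X[KX^{1/2}\xi]-\sup_kW_{(k)}[\xi]\ \in[-\infty,\infty).$$
Both subtracted terms are lower semicontinuous in $K$. For admissible $K$ we have $d_\xi(K)=P[\xi]-W[\xi]\ge0$. Hence $d_\xi$ is upper semicontinuous and nonnegative on $\mathcal K$.

It follows that, for all $K\in\mathcal K$ and $\xi\in D(X)$, the vector $Z\xi=X^{1/2}KX^{1/2}\xi$ exists and $\|Z\xi\|^2\le3\|X\xi\|^2$. Thus $D(X)\subset D(A)\cap D(B)$, with $A\xi=X\xi+Z\xi$ and $B\xi=X\xi-Z\xi$. The reverse inclusion follows from $A\dotplus B=2X$. Since $p<2$, the operator $W$ exists, and
$$d_\xi(K)=q(\xi)-W[\xi].$$
Also $A^2,B^2\preceq9X^2$, so (2.5) gives $\frac12X\preceq A\preceq W\preceq6X$. In particular $D(X)$ is a form core for $W$.

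For admissible $K$ and $\xi\in\mathcal D_0$, Proposition 3.7 with $u=su_\xi$ gives $d_\xi(K')\to(1-s^2)d_\xi(K)$. Letting $s\uparrow1$ proves the required density. For $K$ as in (3.11), the nonnegative quadratic form $\xi\mapsto d_\xi(K)$ is bounded by $3\|X\xi\|^2$ and vanishes on $\mathcal D_0$. It therefore vanishes on $D(X)$, and $(A,B)$ is a zero.

Finally let $(p,\tau)=(2,1)$, and take the pair found for $(2,0)$. Then $W=2X$ and $D(A)\cap D(B)=D(W)$. On this form core we have $A\xi+B\xi=W\xi$ and $\|A\xi\|^2+\|B\xi\|^2=\|W\xi\|^2$. So $\operatorname{Re}\langle A\xi,B\xi\rangle=0$, and the same pair is a zero of $\psi_{2,1}$. ∎

**Corollary 3.9.** *Let $p>1$ and $\tau\in\{0,1\}$.*

(i) *Let $S$ be a positive self-adjoint operator. All zeros $(A,B)$ of $\psi_{p,\tau}$ with $A,B\succeq0$ and $A\dotplus B=S$ are complementary if and only if $S$ is bounded.*

(ii) *If all zeros of $\psi_{p,\tau}$ affiliated with a von Neumann algebra $\mathcal M$ are complementary, then $\mathcal M$ is finite. The converse holds when $\tau=0$ or $p\le2$.*

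*Proof.* (i) If $S$ is bounded, so are $A$ and $B$, and Theorem 3.3 applies. Otherwise $S$ has a separable reducing subspace on which it is unbounded and $S\succeq2$. Apply Theorem 3.8 there with $X=S/2$, and use the pair $(S,0)$ on the complement.

(ii) If $\mathcal M$ is not finite, it contains an infinite sequence of mutually orthogonal, equivalent, nonzero projections. Their sum $E$ satisfies $EH\cong\ell^2\otimes L$ and $\mathcal B(\ell^2)\otimes1\subset E\mathcal ME$ for some Hilbert space $L$. Take $(A,B)$ on $\ell^2$ from Theorem 3.8. Then $\big((A\otimes1)\oplus0,\,(B\otimes1)\oplus0\big)$ is a non-complementary zero affiliated with $\mathcal M$. The converse is Theorem 3.6. ∎

**Remark.** For $p=3$ and $\tau=0$, equation (1.3) formally reads $KXK+XK^2+K^2X=3X^3$. This explains why a small $K$ can solve it: the term $KXK$ is large when $K$ sends vectors far up the spectrum of $X$.

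## 4. CONCLUDING REMARKS

The trace in the C-function theorems of [10] can be dispensed with for bounded operators. For affiliated unbounded operators, Corollary 3.9 (ii) shows that these theorems can hold only if the algebra has a separating family of traces. Our examples use unboundedness in an essential way and do not affect the finite-dimensional level set theorem of [10].

One case remains open: we do not know whether Theorem 3.6 holds for $\tau=1$ and $p>2$. Our proof for the penalized function needs the operator monotonicity of $g^2$, which fails in that range.

## REFERENCES

1. R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.
2. A. G. Bytsko and J. Teschner, R-operator, co-product and Haar-measure for the modular double of $U_q(\mathfrak{sl}(2,\mathbb R))$, *Comm. Math. Phys.*, **240** (2003), 171-196.
3. B. Chen, X. Chen and C. Kanzow, A penalized Fischer-Burmeister NCP-function, *Math. Program.*, **88** (2000), 211-216.
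4. Y. Chiang, S. Pan and J.-S. Chen, A merit function method for infinite-dimensional SOCCPs, *J. Math. Anal. Appl.*, **383** (2011), 159-178.
5. B. Dacorogna and P. Marcellini, *Implicit Partial Differential Equations*, Birkhäuser, Boston, 1999.
6. M. S. Gowda, R. Sznajder and J. Tao, Some P-properties for linear transformations on Euclidean Jordan algebras, *Linear Algebra Appl.*, **393** (2004), 203-232.
7. H. Hanche-Olsen and E. Størmer, *Jordan Operator Algebras*, Pitman, Boston, 1984.
8. R. V. Kadison and Z. Liu, The Heisenberg relation - mathematical formulations, *SIGMA*, **10** (2014), Paper 009.
9. S. Kum and Y. Lim, Penalized complementarity functions on symmetric cones, *J. Global Optim.*, **46** (2010), 475-485.
10. S. Kum and Y. Lim, Penalized generalized Fischer-Burmeister function for SOCCP, *Taiwanese J. Math.*, **15** (2011), 1859-1870.
11. S. Pan, S. Kum, Y. Lim and J.-S. Chen, On the generalized Fischer-Burmeister merit function for the second-order cone complementarity problem, *Math. Comp.*, **83** (2014), 1143-1171.
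12. C. R. Putnam, Ranges of normal and subnormal operators, *Michigan Math. J.*, **18** (1971), 33-36.
13. K. Schmüdgen, *Unbounded Self-adjoint Operators on Hilbert Space*, Springer, Dordrecht, 2012.
14. B. Simon, A canonical decomposition for quadratic forms with applications to monotone convergence theorems, *J. Funct. Anal.*, **28** (1978), 377-385.
15. A. Yu. Volkov, Noncommutative hypergeometry, *Comm. Math. Phys.*, **258** (2005), 257-273.
16. Y. Zhang and L. Gao, A new generalized FB complementarity function for symmetric cone complementarity problems, *Commun. Math. Res.*, **32** (2016), 39-46.
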